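# Sharp dimension dependence in the law of the iterated logarithm for the empirical copula process of a Gaussian copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouzebda and Zari bounded by $d+1$ the constant in the law of the iterated logarithm (L.I.L.) for the empirical process of a smooth $d$-variate copula. We determine how far this bound can be lowered for nonsingular Gaussian copulas. Up to absolute factors, the largest constant in this family is
$$(d/\log d)^{(5-\sqrt{17})/4}\,(\log d)^{-1/4}.$$
We also find the exact order when no correlation exceeds a fixed $\rho>0$. The growth is polynomial for every such $\rho$, and the exponent saturates at $\rho=(\sqrt{17}-3)/2$. With known margins, the constant is $1/2$ in every dimension. The lower bound comes from an explicit block matrix, and the upper bound from a second moment inequality for the facets of a polyhedron in Gaussian space.

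*AMS Subject Classifications:* 62G30; 60F15; 60G15; 62H05.

*Keywords:* Empirical copula; Gaussian copula; law of the iterated logarithm; noise stability.

## 1 Notations and Definitions

Let $\mathbf X_1,\mathbf X_2,\dots$ be independent random vectors in $\mathbb R^d$, $d\ge2$, with a common law that has continuous margins $F_1,\dots,F_d$ and copula $\mathbb C$. Write $\mathbb F_n$ and $F_{jn}$ for the joint and marginal empirical distribution functions, and $F_{jn}^-$ for the empirical quantile functions. The empirical copula of Deheuvels (1979) is
$$\mathbb C_n(\mathbf u):=\mathbb F_n\big(F_{1n}^-(u_1),\dots,F_{dn}^-(u_d)\big),\qquad \mathbf u\in[0,1]^d .$$
For $\mathbb C$ differentiable on $(0,1)^d$ and $\mathbf U$ distributed according to $\mathbb C$, put
$$\psi_{\mathbf u}(\mathbf U):=\mathbb 1\{\mathbf U\le\mathbf u\}-\mathbb C(\mathbf u)-\sum_{j=1}^d\partial_j\mathbb C(\mathbf u)\big(\mathbb 1\{U_j\le u_j\}-u_j\big),\qquad \sigma^2(\mathbf u):=\mathbb E\psi_{\mathbf u}^2 . \tag{1}$$

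Bouzebda and Zari (2008) consider copulas with continuous second derivatives on the closed cube. They approximate $n(\mathbb C_n-\mathbb C)$ by a Gaussian process $\mathbb K^*_{\mathbb C}(\mathbf u,n)$ of variance $n\sigma^2(\mathbf u)$. Their Corollary 3.2 states that, almost surely,
$$\limsup_{n\to\infty}\Big(\frac{n}{2\log\log n}\Big)^{1/2}\sup_{\mathbf u\in[0,1]^d}|\mathbb C_n(\mathbf u)-\mathbb C(\mathbf u)|\le d+1. \tag{2}$$
The revised version of their paper identifies the left side as $\sup_{\mathbf u}\sigma(\mathbf u)$, without evaluating this supremum.

There are reasons to expect that the dimension could be removed from (2) for the usual models. When the margins are known, the corresponding constant is $1/2$ for all $d$ (Kiefer, 1961). Genest and Segers (2010) proved that estimating the margins does not increase the variance for smooth bivariate left-tail decreasing copulas, among them the positively correlated Gaussian ones. They proved the same for the independence copula in any dimension; see Genest *et al.* (2019) for further work on the multivariate comparison. The high-dimensional theory of Bücher and Pakzad (2024) concerns margins of fixed dimension. We know of no earlier result on the growth in $d$ of $\sup_{\mathbf u}\sigma(\mathbf u)$ for Gaussian copulas.

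Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\bar\Phi=1-\Phi$. For a positive definite correlation matrix $R$, let $\mathbb C_R$ be the copula of $N(0,R)$, and let $\sigma_R$ be the corresponding function in (1). Set
$$\Lambda(R):=\sup_{\mathbf u\in(0,1)^d}\sigma_R(\mathbf u).$$
For $0<\rho\le1$, let $\mathcal R_d(\rho)$ be the set of such $d\times d$ matrices with $R_{ij}\le\rho$ for all $i\ne j$. Negative entries are unrestricted, and $\mathcal R_d(1)$ contains every positive definite correlation matrix. Define
$$\rho_*:=\frac{\sqrt{17}-3}{2}=0.5615\ldots,$$
$$\lambda(\rho):=\begin{cases}\dfrac{\sqrt{(1-\rho)(1+7\rho+8\rho^2)}-(1-\rho)}{4(1+\rho)}, & 0<\rho\le\rho_*,\\[3mm] \dfrac{5-\sqrt{17}}{4}=0.2192\ldots, & \rho_*\le\rho\le1.\end{cases} \tag{3}$$
The two expressions agree at $\rho_*$. Finally, put
$$L_d(\rho):=\Big(\frac d{\log d}\Big)^{\lambda(\rho)}(\log d)^{-1/4}.$$

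Section 2 states that $L_d(\rho)$ is the exact order of the largest value of $\Lambda$ on $\mathcal R_d(\rho)$. Section 3 draws the consequences for the L.I.L. and for estimation with unknown margins. Section 4 contains some comments, and Section 5 the proofs.

## 2 Results

**Theorem 2.1** *For each $\rho\in(0,1]$ there are constants $0<c<K<\infty$, depending only on $\rho$, such that for all $d\ge2$,*
$$c\,L_d(\rho)\le\sup_{R\in\mathcal R_d(\rho)}\Lambda(R)\le K\,L_d(\rho). \tag{4}$$
*Moreover, for all large $d$, one has $\sigma_R(\mathbf u)\ge cL_d(\rho)$ for a block diagonal matrix $R$ whose off-diagonal entries are $0$ or $\min(\rho,\rho_*)$, at a point $\mathbf u$ where $c\le\mathbb C_R(\mathbf u)\le1-c$.*

*Remark 1.*

1. We have $\lambda(\rho)\sim\rho$ as $\rho\downarrow0$. Thus correlations of any fixed positive size can produce polynomial growth.
2. Polynomial growth already occurs for exchangeable copulas. If $R_{ij}=1/2$ for all $i\neq j$, then $\Lambda(R)\ge c\,d^{1/5}(\log d)^{-3/5}$ for large $d$. This is proved together with the lower bound in (4).

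## 3 Applications

### 3.1 L.I.L. for Gaussian copulas

Gaussian copulas are in general not twice differentiable up to the boundary of the cube. The L.I.L. nevertheless holds for them by a standard argument, which we include.

**Corollary 3.1** *If the observations have continuous margins and copula $\mathbb C_R$, with $R$ positive definite, then the left side of (2) equals $\Lambda(R)$ almost surely. Consequently, the smallest number that can replace $d+1$ in (2) for all nonsingular $d$-variate Gaussian copulas lies between two positive absolute multiples of*
$$\Big(\frac d{\log d}\Big)^{(5-\sqrt{17})/4}(\log d)^{-1/4}.$$

### 3.2 The cost of unknown margins

With known margins, $\mathbb C(\mathbf u)$ is estimated by a sample proportion, whose variance is at most $1/(4n)$. The next statement shows that the loss in Theorem 2.1 affects every nonparametric estimator.

**Corollary 3.2** *Fix $\rho\in(0,1]$ and a large $d$. Let $R$ and $\mathbf u$ be as in the last assertion of Theorem 2.1.*

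1. *The copula $\mathbb C_R$ satisfies the left-tail condition $v_j\,\partial_j\mathbb C_R(\mathbf v)\le\mathbb C_R(\mathbf v)$ for all $j$ and all $\mathbf v\in(0,1)^d$. Nevertheless,*
$$\frac{\sigma_R^2(\mathbf u)}{\mathbb C_R(\mathbf u)(1-\mathbb C_R(\mathbf u))}\ge4c^2L_d(\rho)^2 .$$
2. *Let $P$ be the law with distribution function $\mathbb C_R$. There are laws $P_n$ with continuous margins and $\|dP_n/dP-1\|_\infty\to0$ that have the following property. For all large $n$, every estimator of the value of the copula at $\mathbf u$, based on $n$ observations, errs by at least $cL_d(\rho)/(5\sqrt n)$ with probability at least $1/3$, under $P$ or under $P_n$.*

The copulas of the laws $P_n$ are not required to be Gaussian.

## 4 Concluding remarks

1. In Section 3, $n$ tends to infinity with $d$ fixed. We do not estimate the sample size at which these limits take effect, and we have not optimized $c$ and $K$.
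2. The theorem has a geometric meaning. Weight each constraint of a polyhedron by the $(d-1)$-dimensional Gaussian measure of its facet, and let $f$ be the total weight of the constraints violated by a standard normal vector. Nazarov's bound on Gaussian surface area rests on the inequality $\mathbb Ef\le1$. Since $f\le d$, that inequality gives $\mathbb Ef^2\le d$, hence $\Lambda(R)=O(\sqrt d)$. Theorem 2.1 gives the exact order of the largest possible $\mathbb Ef^2$ for $d$ constraints with linearly independent normals.
3. The corresponding question for other elliptical families is left open.

## 5 Proofs

### 5.1 Proof of Theorem 2.1

Fix $\rho\in(0,\rho_*]$. Call $R$ *admissible* if $R\in\mathcal R_d(\rho)$, or if $\rho=\rho_*$ and $R\in\mathcal R_d(1)$. It suffices to prove the lower bound in $\mathcal R_d(\rho)$ and the upper bound for all admissible $R$. Since $\Lambda(I_d)>0$ and $\Lambda(R)\le d+1$, we may take $d$ large.

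The letters $c,K$ denote positive constants that may change from line to line. They never depend on $d$, $R$ or $\mathbf u$, and neither do the constants implied by $\asymp$. Put
$$\ell:=\log d,\qquad \tau:=2\lambda(\rho),\qquad\kappa:=\frac\rho{1+\rho},\qquad B:=1+\tau-\rho .$$
By (3), $\tau$ is the positive root of $\Pi(t):=t(1+t)-2\kappa(1+t-\rho)$. Since $\Pi(0)<0<\Pi(1)$,
$$\tau(1+\tau)=2\kappa B,\qquad 0<\tau<1. \tag{5}$$
We use repeatedly that $\bar\Phi(t)\asymp e^{-t^2/2}/(1+t)$ for $t\ge0$.

#### Reduction to a second moment

Choose linearly independent unit vectors $\mathbf v_1,\dots,\mathbf v_d\in\mathbb R^d$ with $\langle\mathbf v_i,\mathbf v_j\rangle=R_{ij}$. Let $\mathbf Z$ be standard normal in $\mathbb R^d$, and put $X_j=\langle\mathbf v_j,\mathbf Z\rangle$. Let $\pi_j$ be the orthogonal projection onto $\mathbf v_j^\perp$. We write $\gamma$ for the standard Gaussian measure of any Euclidean space.

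Given $\mathbf u\in(0,1)^d$, set $x_j=\Phi^{-1}(u_j)$ and
$$\mathcal P:=\{\mathbf z:\langle\mathbf v_j,\mathbf z\rangle\le x_j\text{ for all }j\},$$
$$D_j:=\{\mathbf y\in\mathbf v_j^\perp:\langle\mathbf v_i,x_j\mathbf v_j+\mathbf y\rangle<x_i\text{ for all }i\ne j\}.$$
The sets $\mathcal F_j=x_j\mathbf v_j+D_j$ are the relatively open facets of $\mathcal P$, and they are pairwise disjoint. Conditioning on $X_j$ gives
$$p_j:=\partial_j\mathbb C_R(\mathbf u)=\mathbb P(X_i\le x_i\text{ for all }i\ne j\mid X_j=x_j)=\gamma(D_j)\in(0,1).$$
Define
$$w_j:=p_j\bar\Phi(x_j),\qquad f_J:=\sum_{j\in J}p_j\mathbb 1\{X_j>x_j\},\qquad f:=f_{\{1,\dots,d\}} .$$

The following observation underlies Nazarov's surface area bound; see Nazarov (2003), Klivans *et al.* (2008) and Chernozhukov *et al.* (2017).

**Fact 1.** $\mathbb C_R(\mathbf u)+\sum_jw_j\le1$.

Indeed, $w_j$ is the Gaussian measure of the cylinder $\{\mathbf y+t\mathbf v_j:\mathbf y\in D_j,\ t>x_j\}$. The nearest point of $\mathcal P$ to any point of this cylinder lies in $\mathcal F_j$. Hence the cylinders are disjoint from one another and from $\mathcal P$.

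Up to an additive constant, $\psi_{\mathbf u}$ equals $\mathbb 1\{\mathbf Z\in\mathcal P\}+f$, and the product of these two terms is zero. Therefore
$$\sigma_R^2(\mathbf u)=\mathbb C_R(\mathbf u)+\mathbb Ef^2-\Big(\mathbb C_R(\mathbf u)+\sum_jw_j\Big)^2 ,$$
and Fact 1 gives
$$|\sigma_R^2(\mathbf u)-\mathbb Ef^2|\le1. \tag{6}$$
It remains to show that the largest value of $\mathbb Ef^2$ has order $L_d(\rho)^2=d^\tau\ell^{-\tau-1/2}$.

#### The lower bound

We use a two-level array, as in the generalized random energy model of Derrida (1985). Let $t$ be large and put $\beta=\sqrt{\rho/(1-\rho)}$. Let $y$ and $z$ be fixed positive multiples of $t$ with $z<\beta y$. Set
$$x=\sqrt\rho\,z+\sqrt{1-\rho}\,y,\qquad k=\lfloor te^{y^2/2}\rfloor ,$$
and let $m$ be an integer with $1\le m\le te^{z^2/2}$ and $mk\le d$. Then $k\bar\Phi(y)\asymp1$ and $m\bar\Phi(z)\le K$.

Take as the first $mk$ coordinates
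$$X_{i,l}=\sqrt\rho\,Y_i+\sqrt{1-\rho}\,\varepsilon_{il},\qquad i\le m,\ l\le k,$$
where all $Y_i$ and $\varepsilon_{il}$ are independent standard normal variables. Give each of these coordinates the threshold $x$. Let the other $d-mk$ coordinates be independent of these and of one another, with $u_j=1-1/d$. The correlation matrix belongs to $\mathcal R_d(\rho)$.

Given $Y_1=z-h$, the event $\{X_{1,l}>x\}$ is $\{\varepsilon_{1l}>y+\beta h\}$. For $h\ge0$ we have $\varphi(z-h)\le\varphi(z)e^{zh}$ and $\bar\Phi(y+\beta h)\le\bar\Phi(y)e^{-\beta yh}$. Hence $q:=\mathbb P(\max_lX_{1,l}>x)$ satisfies
$$q\le\bar\Phi(z)+\int_0^\infty\varphi(z-h)\,k\bar\Phi(y+\beta h)\,dh\le\bar\Phi(z)+\frac{K\varphi(z)}{\beta y-z}\le K\bar\Phi(z).$$
It follows that
$$\mathbb C_R(\mathbf u)=(1-1/d)^{d-mk}(1-q)^m\ge c. \tag{7}$$

The first $mk$ partial derivatives have a common value $p$, given by
$$p\,\varphi(x)=(1-1/d)^{d-mk}(1-q)^{m-1}\int_{\mathbb R}\varphi(z-h)\frac{\varphi(y+\beta h)}{\sqrt{1-\rho}}\,\Phi(y+\beta h)^{k-1}\,dh .$$
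Restricting the integral to $0\le h\le1/t$ yields $p\,\varphi(x)\ge c\,\varphi(z)\varphi(y)/t$. Therefore $kp\ge c\,e^{(x^2-z^2)/2}$.

Integrating the bivariate normal density over $[x,x+1/t]^2$ gives
$$\mathbb P(X_{1,1}>x,\ X_{1,2}>x)\ge c\,t^{-2}e^{-x^2/(1+\rho)}.$$
All terms in the expansion of $\mathbb Ef^2$ are nonnegative. Keeping only the pairs of distinct coordinates in the same block, we obtain
$$\mathbb Ef^2\ge mk(k-1)p^2\,\mathbb P(X_{1,1}>x,\ X_{1,2}>x)\ge c\,m\,t^{-2}e^{\kappa x^2-z^2}. \tag{8}$$

Now choose
$$z=\frac{\sqrt\rho}{1+\tau}\,t,\qquad y=\frac{\sqrt{1-\rho}}{\tau}\,t,\qquad m=\lfloor te^{z^2/2}\rfloor ,$$
with $t$ determined by $t^2e^{(y^2+z^2)/2}=d$. Then $t^2\asymp\ell$, $mk\le d$, and $z/(\beta y)=\tau/(1+\tau)<1$. By (5),
$$x=\frac{Bt}{\tau(1+\tau)}=\frac t{2\kappa},\qquad\text{so}\qquad 2\kappa x^2=tx=(1+\tau)z^2+\tau y^2 .$$
Thus (8) becomes
$$\mathbb Ef^2\ge c\,t^{-1}e^{\kappa x^2-z^2/2}=c\,t^{-1}e^{\tau(y^2+z^2)/2}=c\,t^{-1}(d/t^2)^\tau\asymp d^\tau\ell^{-\tau-1/2}.$$
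With (6), this proves the lower bound in (4).

We also have $q\ge\bar\Phi(z)(1-\Phi(y)^k)\ge c/m$, so $\mathbb C_R(\mathbf u)\le e^{-c}$. Together with (7), this proves the last assertion of the theorem.

For Remark 1, take instead $\rho=1/2$, $m=1$, $y=t$, $z=t/5$ and $te^{t^2/2}=d$. Then $k=d$ and $\kappa x^2-z^2=t^2/5$, so (8) gives $\mathbb Ef^2\ge c\,d^{2/5}\ell^{-6/5}$.

#### The upper bound

The plan is to apply a weighted Cauchy–Schwarz inequality to the sum defining $f$. The weights are the surface areas of the facets under a Gaussian law centred at a multiple of $\mathbf Z$. Lemma 5.1 bounds sums of these weights, and Lemma 5.2 controls their reciprocals.

For $a>0$, put
$$r=\Big(\frac a{2(1+a)}\Big)^{1/2},\qquad s=\sqrt{1-r^2},\qquad T_rg(\mathbf y)=\int g(r\mathbf y+s\mathbf y')\,\gamma(d\mathbf y').$$
Completing the square shows that, for real $b$ and $t$,
$$\frac{(b-rt)^2}{2s^2}-\frac{t^2}2=\frac{(1+a)b^2}2-\frac{(t+(1+a)rb)^2}{2+a}. \tag{9}$$
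The weights are the positive random variables
$$W_j:=\varphi\Big(\frac{x_j-rX_j}s\Big)\,T_r\mathbb 1_{D_j}(\pi_j\mathbf Z). \tag{10}$$
The two factors in (10) are independent.

The first lemma is a projection argument of the kind used by Ball (1993).

**Lemma 5.1** *For every $i$, $\ \sum_j\max(R_{ij},0)\,W_j\le1$.*

*Proof.* Fix $\mathbf Z$, and let $\chi$ be the density of $N(r\mathbf Z,s^2I_d)$. The integral of $\chi$ over $\mathcal F_j$, with respect to surface measure, is $W_j/s$.

Suppose $R_{ij}>0$ and $\mathbf z\in\mathcal F_j$. Then $\mathbf z\in\mathcal P$, while $\mathbf z+t\mathbf v_i\notin\mathcal P$ for all $t>0$. Hence $\pi_i$ is injective on the disjoint union of the facets $\mathcal F_j$ with $R_{ij}>0$. Its Jacobian on $\mathcal F_j$ is $R_{ij}$.

Moreover, $\chi(\mathbf z)\le(s\sqrt{2\pi})^{-1}\chi_i(\pi_i\mathbf z)$, where $\chi_i$ is the marginal density of $\chi$ on $\mathbf v_i^\perp$. A change of variables now gives $\sum_j\max(R_{ij},0)W_j/s\le(s\sqrt{2\pi})^{-1}$. $\square$

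We next recall the noise stability theorem of Borell (1985).

**Fact 2.** Let $A,D$ be Borel subsets of a Euclidean space. Let $A^*,D^*$ be half-spaces of the form $\{y_1>b\}$ with $\gamma(A^*)=\gamma(A)$ and $\gamma(D^*)=\gamma(D)$. Then, for $0<r<1$,
$$\int_AT_r\mathbb 1_D\,d\gamma\le\int_{A^*}T_r\mathbb 1_{D^*}\,d\gamma .$$

Without its logarithmic factor, the next lemma is a case of reverse hypercontractivity (Borell, 1982).

**Lemma 5.2** *If $\gamma(D)=p\in(0,1)$, then*
$$\int\frac{d\gamma}{T_r\mathbb 1_D}\le K\,p^{-1-a}\big(1+\log(1/p)\big)^{-a/2},$$
*where $K$ depends only on $a$.*

*Proof.* Write $G=T_r\mathbb 1_D$ and $G^*=T_r\mathbb 1_{D^*}$. Fact 2 with $A=\{G>t\}$ gives
$$\int(G-t)_+\,d\gamma\le\int(G^*-t)_+\,d\gamma .$$
Both $G$ and $G^*$ have mean $p$, so $\int(t-G)_+d\gamma\le\int(t-G^*)_+d\gamma$ as well. The identity $1/v=2\int_0^\infty(t-v)_+t^{-3}dt$, valid for $v>0$, then gives $\int G^{-1}d\gamma\le\int(G^*)^{-1}d\gamma$.

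Define $b$ by $\bar\Phi(b)=p$, and suppose first that $b\ge0$. We have $1/\bar\Phi(v)\le K(1+|v|)e^{v^2/2}$ for all real $v$. Hence (9) yields
$$\int\frac{d\gamma}{G^*}=\int_{\mathbb R}\frac{\varphi(t)\,dt}{\bar\Phi((b-rt)/s)}\le K(1+b)e^{(1+a)b^2/2}\le Kp^{-1-a}(1+b)^{-a}.$$
Since $(1+b)^2\asymp1+\log(1/p)$, this is the claim. If $b<0$, then $p>1/2$ and the integral is at most its value at $b=0$, so the claim holds again. $\square$

Now put
$$\theta_0:=\frac1{1+\rho}=1-\kappa,\qquad\theta:=\sqrt{\kappa/B}.$$
We claim that
$$\theta\le\theta_0,\quad\text{with equality if }\rho=\rho_*. \tag{11}$$
The inequality is equivalent to $\tau\ge\rho^2+2\rho-1$. This holds because $\tau$ is the larger root of $\Pi$ and
$$\Pi(\rho^2+2\rho-1)=\rho(1+\rho)(\rho^2+3\rho-2)\le0\qquad\text{for }\rho\le\rho_* .$$
At $\rho=\rho_*$, the number $\rho^2+2\rho-1=1-\rho_*$ is a positive root of $\Pi$, so it equals $\tau$. This proves (11).

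Define
$$g_j:=\exp\Big\{\theta x_jX_j-\tfrac12\big(\theta_0+(1+\rho)\theta^2\big)x_j^2\Big\}.$$

**Lemma 5.3** *Let $R$ be admissible. If $i\ne j$, $R_{ij}\ge0$ and $x_i,x_j\ge1$, then*
$$\mathbb P(X_i>x_i,\ X_j>x_j)\le\frac{K}{x_ix_j}\,\mathbb E(g_ig_j).$$

*Proof.* Put $S=(x_i^2+x_j^2)/2$ and $V=\theta_0x_i(X_i-x_i)+\theta_0x_j(X_j-x_j)$. Then
$$M:=\mathbb Ee^V=e^{-\theta_0S+\theta_0^2(R_{ij}x_ix_j-\rho S)},\qquad\mathbb E(g_ig_j)=e^{-\theta_0S+\theta^2(R_{ij}x_ix_j-\rho S)}.$$
If $R_{ij}\le\rho$, then $R_{ij}x_ix_j-\rho S\le0$. Otherwise $\rho=\rho_*$. In both cases (11) gives $M\le\mathbb E(g_ig_j)$. It therefore suffices to bound the probability by $KM/(x_ix_j)$.

Suppose $R_{ij}\le0.95$. Under the probability $M^{-1}e^Vd\mathbb P$, the pair $(X_i,X_j)$ is normal with unchanged covariance, so its density is bounded by an absolute constant. Hence
$$\mathbb P(X_i>x_i,\ X_j>x_j)\le KM\int_0^\infty\!\!\int_0^\infty e^{-\theta_0(x_ih+x_jh')}\,dh\,dh'\le\frac{KM}{x_ix_j}.$$

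Suppose $R_{ij}>0.95$. Then $\rho=\rho_*$ and $\theta_0=(\sqrt{17}+1)/8=0.6403\ldots$. Assume $x_i\ge x_j$. The expression
$$\log M+\tfrac12x_i^2=\tfrac12(1-\theta_0)^2x_i^2+\theta_0^2R_{ij}x_ix_j-\big(\theta_0-\tfrac12\theta_0^2\big)x_j^2$$
is concave in $x_j\in[0,x_i]$. At $x_j=0$ it exceeds $0.06\,x_i^2$. At $x_j=x_i$ it is at least $(\tfrac12-2\theta_0+1.95\,\theta_0^2)x_i^2>0.01\,x_i^2$. So the probability is at most
$$e^{-x_i^2/2}\le Me^{-x_i^2/100}\le\frac{100M}{x_ix_j}.\qquad\square$$

The three lemmas combine into the main estimate. Its exponent is
$$H(a):=a+2\kappa+2(1+a-\rho)\theta^2-2\theta\sqrt{2a(1+a)}.$$

**Lemma 5.4** *Let $R$ be admissible, $a>0$, $0<\delta<1$ and $\delta\ell\ge1$. Let $J$ be a set of indices with $\sqrt{\delta\ell}\le x_j\le2\sqrt\ell$ for all $j\in J$. Then*
$$\mathbb Ef_J^2\le K\ell\,d^{4\delta}+\frac K\ell\sum_{j\in J}\frac{p_j^{1-a}\,e^{-(1-H(a))x_j^2/2}}{(1+\log(1/p_j))^{a/2}}, \tag{12}$$
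*where $K$ depends only on $\rho$, $a$ and $\delta$.*

*Proof.* For $j\in J$ we have
$$p_je^{-x_j^2/2}\le K\sqrt\ell\,w_j. \tag{13}$$
Expand
$$\mathbb Ef_J^2=\sum_{i,j\in J}p_ip_j\,\mathbb P(X_i>x_i,\ X_j>x_j).$$
By Fact 1, the diagonal terms contribute at most $\sum_jw_j\le1$.

If $R_{ij}<\delta$, the exponential Markov inequality gives
$$\mathbb P(X_i>x_i,\ X_j>x_j)\le e^{-(x_i^2+x_j^2)/2+R_{ij}x_ix_j}\le d^{4\delta}e^{-(x_i^2+x_j^2)/2}.$$
By (13) and Fact 1, these pairs contribute at most $K\ell d^{4\delta}$.

The remaining pairs form a symmetric set $E$ on which $R_{ij}\ge\delta$. Put $\xi_j=p_jg_j$. By Lemma 5.3, their contribution is at most $K\ell^{-1}\mathbb E\sum_{(i,j)\in E}\xi_i\xi_j$. We have
$$2\xi_i\xi_j\le\xi_i^2\frac{W_j}{W_i}+\xi_j^2\frac{W_i}{W_j}.$$
Summing over $E$ and applying Lemma 5.1, we get
$$\sum_{(i,j)\in E}\xi_i\xi_j\le\sum_{i\in J}\frac{\xi_i^2}{W_i}\sum_{j:\,R_{ij}\ge\delta}W_j\le\frac1\delta\sum_{i\in J}\frac{p_i^2g_i^2}{W_i}. \tag{14}$$
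Since $X_i$ and $\pi_i\mathbf Z$ are independent,
$$\mathbb E\frac{g_i^2}{W_i}=\mathbb E\frac{g_i^2}{\varphi((x_i-rX_i)/s)}\cdot\int\frac{d\gamma}{T_r\mathbb 1_{D_i}}.$$
Lemma 5.2 bounds the second factor. With $x=x_i$, the first factor equals
$$e^{-(\theta_0+(1+\rho)\theta^2)x^2}\int_{\mathbb R}\exp\Big\{2\theta xt-\frac{t^2}2+\frac{(x-rt)^2}{2s^2}\Big\}\,dt .$$
Shift $t$ by $2\theta x$ and apply (9) with $b=(1-2r\theta)x$. The first factor becomes
$$\sqrt{\pi(2+a)}\,\exp\Big\{x^2\Big[(1-\rho)\theta^2-\theta_0+\frac{1+a}2(1-2r\theta)^2\Big]\Big\}.$$
Since $\theta_0=1-\kappa$ and $2r^2(1+a)=a$, the square bracket equals $(H(a)-1)/2$. Taking expectations in (14) proves (12). $\square$

We can now finish the proof. By (5), $\sqrt{2\tau(1+\tau)}=2\sqrt{\kappa B}$. Together with $\theta^2=\kappa/B$, this gives
$$H(\tau)=\tau,\qquad H'(\tau)=\frac{2\kappa-\tau-\rho}{B}=-\frac{\rho(1-\rho)}{B^2}<0 .$$
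We may therefore fix $a_1\in(\tau,1)$ with $0<\tau_1:=H(a_1)<\tau$. We then fix $\delta>0$ such that $4\delta<\tau$ and $\tau_1+\delta<\tau$. These choices depend only on $\rho$, and we may assume $\delta\ell\ge1$.

Split the indices into four sets:

- $J_1$ contains those with $x_j>2\sqrt\ell$;
- $J_2$ contains those with $x_j<\sqrt{\delta\ell}$;
- $J_3$ contains the remaining ones with $p_j>d^{-\delta}$;
- $J_4$ contains the remaining ones with $p_j\le d^{-\delta}$.

For $J_1$, the triangle inequality in $L^2$ gives $\mathbb Ef_{J_1}^2\le d^2\bar\Phi(2\sqrt\ell)\le1$.

For $J_2$, Fact 1 gives $f_{J_2}\le\sum_{j\in J_2}p_j\le1/\bar\Phi(\sqrt{\delta\ell})$. Hence $\mathbb Ef_{J_2}^2\le K\ell d^\delta$.

For the last two sets we use that, by Fact 1 and Hölder's inequality,
$$\sum_jw_j^{1-\eta}\le d^\eta\qquad\text{for }0<\eta<1 .$$

For $J_3$, apply Lemma 5.4 with $a=a_1$. Here $p_j^{1-a_1}\le1$, and (13) gives $e^{-x_j^2/2}\le K\sqrt\ell\,d^\delta w_j$. Thus
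$$\mathbb Ef_{J_3}^2\le K\ell d^{4\delta}+\frac K\ell\sum_j\big(\sqrt\ell\,d^\delta w_j\big)^{1-\tau_1}\le K\ell d^{4\delta}+Kd^{\tau_1+\delta}.$$

For $J_4$, apply Lemma 5.4 with $a=\tau$. Here $\log(1/p_j)\ge\delta\ell$, so (13) gives
$$\mathbb Ef_{J_4}^2\le K\ell d^{4\delta}+K\ell^{-1-\tau/2}\sum_j\big(\sqrt\ell\,w_j\big)^{1-\tau}\le K\ell d^{4\delta}+Kd^\tau\ell^{-\tau-1/2}.$$

Every term in these four bounds, except the very last, carries a power of $d$ smaller than $\tau$. Hence
$$\mathbb Ef^2\le4\sum_{\nu=1}^4\mathbb Ef_{J_\nu}^2\le Kd^\tau\ell^{-\tau-1/2},$$
uniformly in $\mathbf u$ and in admissible $R$. By (6), this is the upper bound in (4). $\square$

### 5.2 Proof of Corollary 3.1

This is the usual linearization under the smoothness condition of Segers (2012); see also Bücher and Volgushev (2013).

Write $\mathbb C=\mathbb C_R$. Let $\tilde{\mathbb C}_n$ be the empirical distribution function of the observations transformed by their true margins, and let $G_{jn}$ be its margins. Almost surely,
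$$\mathbb C_n(\mathbf u)=\tilde{\mathbb C}_n\big(G_{1n}^-(u_1),\dots,G_{dn}^-(u_d)\big),$$
with the convention $G_{jn}^-(0)=0$. Put $\epsilon_n=(2n^{-1}\log\log n)^{1/2}$. We need the functional L.I.L. for multivariate empirical distribution functions; see Kuelbs and Dudley (1980).

**Fact 3.** Almost surely, the sequence $(\tilde{\mathbb C}_n-\mathbb C)/\epsilon_n$ is relatively compact for the uniform norm. Its limit points are exactly the functions
$$\Psi(\mathbf u)=\mathbb E\big[h(\mathbf U)\mathbb 1\{\mathbf U\le\mathbf u\}\big],\qquad\mathbb Eh(\mathbf U)=0,\quad\mathbb Eh^2(\mathbf U)\le1 .$$

Each such $\Psi$ is continuous, and its margins $\Psi_j(t)=\Psi(1,\dots,t,\dots,1)$ vanish at $0$ and $1$. Consider a subsequence along which the limit is $\Psi$. Since $|G_{jn}(G_{jn}^-(t))-t|\le1/n$, we have, uniformly in $t$,
$$(G_{jn}^-(t)-t)/\epsilon_n\to-\Psi_j(t).$$

The derivative $\partial_j\mathbb C(\mathbf u)$ is a nondegenerate normal distribution function evaluated at $(x_i-R_{ij}x_j)_{i\ne j}$. It therefore lies in $[0,1]$ and is continuous on $\{\mathbf u\in[0,1]^d:0<u_j<1\}$.

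Write $\mathbb C(G_{1n}^-(u_1),\dots,G_{dn}^-(u_d))-\mathbb C(\mathbf u)$ as a sum of $d$ increments, changing one coordinate at a time. The $j$th increment, divided by $\epsilon_n$, converges uniformly to $-\partial_j\mathbb C(\mathbf u)\Psi_j(u_j)$, read as $0$ when $u_j\in\{0,1\}$. For $u_j$ bounded away from $0$ and $1$, this follows from the uniform continuity of $\partial_j\mathbb C$. For $u_j$ near $0$ or $1$, it follows from $0\le\partial_j\mathbb C\le1$ and the smallness of $\Psi_j(u_j)$.

Thus, along the subsequence, $(\mathbb C_n-\mathbb C)/\epsilon_n$ converges uniformly to a continuous function. On $(0,1)^d$ this function equals
$$\Psi(\mathbf u)-\sum_j\partial_j\mathbb C(\mathbf u)\Psi_j(u_j)=\mathbb E[h\,\psi_{\mathbf u}].$$
By Fact 3, the left side of (2) equals $\sup_h\sup_{\mathbf u}|\mathbb E[h\psi_{\mathbf u}]|=\Lambda(R)$. The second assertion is Theorem 2.1 with $\rho=1$. $\square$

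### 5.3 Proof of Corollary 3.2

All entries of $R$ are nonnegative. The formula for $\partial_j\mathbb C_R$ in Section 5.2 then shows that $\mathbb C_R$ is concave in each coordinate. Since $\mathbb C_R$ vanishes when a coordinate is zero, the left-tail condition follows. The bound on the variance ratio follows from Theorem 2.1. This proves part 1.

For part 2 we use Le Cam's two-point method. Put $\sigma=\sigma_R(\mathbf u)$ and $\eta_n=1/(2\sigma\sqrt n)$, and define
$$dP_n=(1+\eta_n\psi_{\mathbf u})\,dP .$$
The function $\psi_{\mathbf u}$ is bounded and centred, so for large $n$ this is a probability law with continuous margins.

The distribution function of $P_n$ is $\mathbb C_R+\eta_n\Psi$, where $\Psi(\mathbf v)=\mathbb E[\psi_{\mathbf u}\mathbb 1\{\mathbf U\le\mathbf v\}]$ is Lipschitz. Its $j$th marginal quantile at level $u_j$ is $u_j-\eta_n\Psi_j(u_j)+O(\eta_n^2)$. Hence the value of its copula at $\mathbf u$ is
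$$\mathbb C_R(\mathbf u)+\eta_n\mathbb E\psi_{\mathbf u}^2+o(\eta_n)=\mathbb C_R(\mathbf u)+\frac{\sigma+o(1)}{2\sqrt n}.$$
For large $n$, no number is within $\sigma/(5\sqrt n)$ of both copula values.

The chi-square divergence of $P_n^{\otimes n}$ from $P^{\otimes n}$ is $(1+\eta_n^2\sigma^2)^n-1\le e^{1/4}-1$. Their total variation distance is therefore at most $\frac12(e^{1/4}-1)^{1/2}<1/3$. For any estimator, the two probabilities of an error of at least $\sigma/(5\sqrt n)$ thus sum to at least $2/3$. Since $\sigma\ge cL_d(\rho)$, part 2 follows. $\square$
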